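# A Regrettable Step Algorithm for Monotone Stochastic Convex Optimization at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is monotone if, under every distribution, its expected risk never increases with the sample size. Viering, Mey and Loog asked at COLT 2019 how this can be guaranteed. In classification, every learner can be made monotone at almost no cost. For general bounded losses, and already for convex ones, only relaxed forms of monotonicity have been obtained.

We settle the question for stochastic convex optimization. For 1-Lipschitz convex losses on the $d$-dimensional unit ball, the optimal excess risk of a monotone learner is $\Theta(\min\{1,\sqrt{d/n}\})$, whereas SGD attains $1/\sqrt n$. The upper bound comes from a black-box wrapper built on the regrettable update of Song and Yang: a step is checked against the signs of fresh hypergradient estimates and is retracted if they do not confirm it. Our retraction overshoots by a calibrated amount, so that on pure noise the law of the output does not move at all.

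The lower bound holds for linear prediction with the absolute, hinge or Huber loss. In Hilbert space it gives a learnable problem that no monotone learner can learn at any uniform rate, even after a burn-in of any fixed length. We also show that randomization is necessary, already in the plane.

## 1 Introduction

The learning curve of an algorithm is its expected risk as a function of the sample size. One expects it to decrease, but it often does not. Empirical risk minimization for linear regression with the absolute loss can oscillate indefinitely [LVM19]. This led Viering, Mey and Loog [VML19] to ask how non-monotone behavior can provably be avoided, for a fixed hypothesis class and a general loss.

For classification the answer is known. Bousquet, Daniely, Kaplan, Mansour, Moran and Stemmer [BDK+22] convert any learner into a monotone one at an additive cost of $O(\sqrt{\log n/n})$. Their construction uses the symmetry of the labels and leaves other losses open. For general bounded losses, Mhammedi [Mha21] obtains monotonicity with high probability, or in expectation up to an additive error. We study exact monotonicity in stochastic convex optimization.

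A short computation shows how restrictive it is. Write $F_P$ for the risk under $P$ and $X_n$ for the output on $n$ examples. Let $P_0$ be pure noise, meaning that $F_{P_0}$ is constant, and let $Q$ be arbitrary. Under $(1-\eta)P_0+\eta Q$ the risk is a constant plus $\eta F_Q$. If the learning curve is non-increasing from sample size $N$ on, then dividing by $\eta$ and letting $\eta\to0$ gives
$$\mathbb E_{P_0}[F_Q(X_n)]\le \mathbb E_{P_0}[F_Q(X_N)]\qquad\text{for all }n\ge N. \tag{1}$$
So on pure noise the outputs can never spread further than they had spread at time $N$. This already rules out the standard algorithms.

**Theorem 1.1** (Deterministic learners fail, informal version of Theorem B.2). *For linear regression with the absolute loss on the unit ball in dimension $d\ge2$, no consistent deterministic learner is monotone from some fixed sample size on.*

The theorem covers regularized empirical risk minimization. It also covers SGD from a fixed initial point with any deterministic learning rate rule, adaptive or not.

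Our way around this obstacle starts from the Regrettable Delta-Bar-Delta algorithm of Song and Yang [SY23]. Their algorithm changes the learning rate tentatively, reads the sign of the next hypergradient, and retracts the change if that sign disagrees. Retraction alone does not give (1), because noise sometimes confirms a useless step. **We therefore let a regretted step be retracted slightly past its starting point, by exactly the amount that cancels the false confirmations on average.** The steps are taken in the space of distributions over parameters. The room for overshooting there is exponentially small in $d$, and this determines the optimal rate.

### 1.1 Contributions and Results

- We give a wrapper that makes any learner for a bounded convex loss exactly monotone. It runs the learner on a constant fraction of the sample and adds $O(\sqrt{d/n})$ to its risk, with no logarithmic factor.
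- We prove a matching lower bound. Monotonicity raises the sample complexity of stochastic convex optimization from $\Theta(1/\epsilon^2)$ to $\Theta(d/\epsilon^2)$.
- We show that in Hilbert space, a learner that is monotone from sample size $N$ on keeps worst-case excess risk $\Omega(1/\sqrt N)$ forever. Hence the theorem of [BDK+22] does not extend to general bounded losses.

**Theorem 1.2** (Main result, informal version of Theorem C.1). *Consider 1-Lipschitz convex losses on the unit ball of $\mathbb R^d$, and run Algorithm 1 with SGD as its base learner.*

- ***Monotonicity.** Under every distribution, the expected risk is non-increasing in $n$.*
- ***Convergence.** The expected excess risk is $O(\min\{1,\sqrt{d/n}\})$.*
- ***Optimality.** For linear regression with the absolute loss, every monotone learner has worst-case expected excess risk $\Omega(\min\{1,\sqrt{d/n}\})$.*

The proof is in Appendix C.1.

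## 2 Related Work

**Monotone Learning.** Devroye, Györfi and Lugosi [DGL96] asked whether a universally consistent classifier can be monotone, and Pestov [Pes22] constructed one. The wrappers of [VML20, Mha21] replace the current hypothesis only after a statistical test, and they give relaxed forms of monotonicity. The closest work to ours is [BDK+22]. From it we take stages of geometrically growing size, holdout selection between an old and a new candidate, and the idea of degrading the output slightly to pay for later selection errors. That work degrades a classifier by mixing it with random labels, after symmetrizing over label shifts. A convex loss has no such symmetry, and our calibrated retraction replaces it. Exact monotonicity is also known in specific well-specified models [NVKM21, SeY25]. On finite action sets, absolutely expedient learning automata [LT73] improve in expectation through updates that have mean zero on pure noise. Our step shares this property.

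**Hypergradients and Retracted Updates.** The delta-bar-delta rule [Jac88] and its descendants [Sut92, BCR+18] adapt a learning rate using the agreement between a new gradient and earlier updates. Rprop [RB93] takes back a weight update after a sign change. Song and Yang [SY23] take back the learning rate update itself, and present this as a wrapper for any optimizer. Their descent statement assumes that every stochastic gradient is a descent direction, and they do not consider distribution-free learning curves. We use their mechanism but none of their theorems.

**Dimension Dependence in Stochastic Convex Optimization.** SGD needs $O(1/\epsilon^2)$ examples in every dimension [SB14], while empirical risk minimization can fail in high dimension [SSSS10, Fel16]. Its worst-case sample complexity is $\widetilde\Theta(d/\epsilon+1/\epsilon^2)$ [CLY24]. Our bound shows that monotone learners need even more. The shrunken copies of the domain in our algorithm come from Blum and Kalai [BK99]. The last step of our lower bound resembles the volume arguments used in pure differential privacy [HT10].

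## 3 Preliminary

### 3.1 Notations

We write $B^d$ for the closed Euclidean unit ball and $(u)_+=\max\{u,0\}$. The domain $K\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\pi$ is the uniform distribution on $K$. A *region* is a Borel set $U\subseteq K$ with $\pi(U)>0$, and $\pi_U$ is the uniform distribution on $U$. For a distribution $\nu$ on $K$, we put $F(\nu)=\int F\,\mathrm d\nu$. All maps are assumed measurable.

### 3.2 Problem Setup

A loss is a bounded function $f:K\times\mathcal Z\to\mathbb R$ that is convex in its first argument. A distribution $P$ on $\mathcal Z$ defines the risk $F(x)=F_P(x)=\mathbb E_{z\sim P}f(x,z)$, with infimum $F^*$ over $K$. A learner $\mathcal A$, possibly randomized, maps $n\ge0$ independent examples to a point $X_n\in K$. Its learning curve and excess risk are
$$R_n(\mathcal A)=\mathbb E[F(X_n)],\qquad \mathcal E_n(\mathcal A)=R_n(\mathcal A)-F^*.$$

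We consider two classes of problems.

- **Bounded problems.** The domain $K$ is arbitrary and $0\le f\le1$.
- **Lipschitz problems.** The domain is $B^d$ and $f$ is 1-Lipschitz in $x$. Replacing $f$ by $(f(x,z)-f(0,z)+1)/2$ gives a bounded problem and halves all risk differences.

Our main example of a Lipschitz problem is *absolute loss regression*, where $f(x,(a,y))=|\langle a,x\rangle-y|$ with $\|a\|_2\le1$ and $|y|\le1$.

We have two objectives.

- **Monotonicity.** A learner is *$N$-monotone* if $R_{n+1}\le R_n$ for all $n\ge N$ and all $P$. It is *monotone* if it is $0$-monotone. The notions in [VML19, LVM19] take $N=1$ or an arbitrary fixed $N$. Our algorithm has $N=0$, and our main lower bound allows any $N$.
- **Convergence.** The quantity $\sup_P\mathcal E_n$ should tend to zero as fast as possible. A learner is *consistent* if $\mathcal E_n\to0$ for each $P$.

## 4 Regrettable Monotone Wrapper

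Suppose that we currently output a draw from $\pi$, and a base learner suggests a region $U$ of mass $p$. A step towards $U$ with learning rate $\lambda$ leads to $\pi+\lambda(\pi_U-\pi)$, whose risk is
$$F(\pi)-\lambda\Delta,\qquad\text{where }\Delta=F(\pi)-F(\pi_U).$$
Thus $\Delta$ is the negative hypergradient, and fresh examples give unbiased estimates of it.

The step is harmless when $\mathbb E\lambda$ has the sign of $\Delta$. By continuity, this requires $\mathbb E\lambda=0$ at $\Delta=0$. A rule that sometimes keeps the step must therefore sometimes use $\lambda<0$. For small $p$, the measure stays nonnegative only down to $\lambda\approx-p$, so false confirmations must have probability $O(p)$. A copy of $K$ scaled by $1/2$ has $p=2^{-d}$. Confirming it takes about $d/\Delta^2$ examples.

Section 4.1 defines the algorithm. Sections 4.2 and 4.3 state its guarantees. Throughout, the problem is bounded.

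### 4.1 Definitions and Algorithm

**Definition 4.1** (Sign statistic). Let $\nu$ be a distribution on $K$. The procedure $\mathrm{Verify}(\nu,m)$ takes $m$ fresh examples $z_1,\dots,z_m$. Independently for each $i$, it draws $\xi_i\sim\pi$ and $\xi_i'\sim\nu$, computes
$$h_i=f(\xi_i,z_i)-f(\xi_i',z_i)\in[-1,1],$$
and draws a sign $\chi_i\in\{-1,1\}$ with conditional mean $h_i$. It returns $T=m^{-1/2}\sum_i\chi_i$.

The signs are independent with mean $F(\pi)-F(\nu)$, so the law of $T$ depends only on this number and on $m$. We write $\mathbb E_0$ and $\Pr_0$ for the law with fair signs, which the algorithm knows exactly.

For a Lipschitz loss, $h_i$ is the average over $\alpha\in[0,1]$ of $\langle\nabla f(\xi_i+\alpha(\xi'_i-\xi_i),z_i),\,\xi_i-\xi_i'\rangle$. This inner product is the delta-bar-delta signal for the move from $\xi_i$ to $\xi_i'$.

**Definition 4.2** (Regrettable learning rate). For a region $U$, let
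$$p=\pi(U),\qquad q=p/2,\qquad \theta=8\sqrt{\ln(3/p)}\ge8.$$
Let $\sigma(u)=u/(1+|u|)$. For a batch size $m$, define $\lambda=\lambda_1+\lambda_2$ by
$$\lambda_1(T)=q\,\sigma(qT),\qquad \lambda_2(T)=(1-q)\,\sigma(T)\,\mathbf 1[T\ge\theta]-c\,\mathbf 1[|T|\le2],$$
where $c=c(p,m)\ge0$ is the constant for which $\mathbb E_0[\lambda_2(T)]=0$.

The first term of $\lambda_2$ keeps a confirmed step, and the second is the overshooting retraction. The small term $\lambda_1$ makes the benefit of the step grow at a known speed while the evidence is still weak.

**Definition 4.3** (Selection). For a region with parameter $q$ and for $\tau>0$, let
$$s_\tau(u)=\begin{cases}u,&u\ge\tau,\\ q|u|,&u<\tau.\end{cases}$$
The procedure $\mathrm{Select}(U_1,U_2,m)$ computes $T_i=\mathrm{Verify}(\pi_{U_i},m)$ and $S_i=s_{4\theta_i}(T_i)$, using the parameters $q_i,\theta_i$ of $U_i$.

- **Part 1.** If $|S_1-S_2|>7$, it returns the region with the larger score.
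- **Part 2.** Otherwise it returns one of the two regions uniformly at random.

**Algorithm 1** (Regrettable monotone wrapper $\mathcal M$). The input is a base learner $\mathcal A$. Set $U_0=K$ and draw $Y_0\sim\pi$. For $k=1,2,\dots$, let $m_k=800^{2(k-1)}$ and do the following.

1. Run $\mathcal A$ on $m_k$ fresh examples to obtain $x_k$.
2. Compute $\widehat T=\mathrm{Verify}(\delta_{x_k},m_k)$ and $\rho=\exp(-\widehat T^2/(400^2d))$, where $\delta_{x_k}$ is the point mass at $x_k$.
3. Propose the region $V_k=(1-\rho)x_k+\rho K$, which has mass $\rho^d$.
4. Set $U_k=\mathrm{Select}(U_{k-1},V_k,m_k)$.
5. Compute $T=\mathrm{Verify}(\pi_{U_k},m_k)$ and the learning rate $\lambda(T)$ for $(U_k,m_k)$.
6. Draw $Y_k\sim\pi+\lambda(T)(\pi_{U_k}-\pi)$.

Stage $k$ uses $5m_k$ examples. On $n$ examples, $\mathcal M$ outputs $Y_k$ for the last stage $k\ge0$ that it can complete.

Lemma C.2 shows that line 6 defines a probability distribution. It draws uniformly from $U_k$ with probability $p+\lambda(T)(1-p)$, and uniformly from $K\setminus U_k$ otherwise. With rejection sampling for the second case, this takes $O(1)$ draws from $\pi$ in expectation. The constant $c$ is a ratio of two sums of at most $m+1$ binomial terms. On the ball, the wrapper therefore adds only expected polynomial time.

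### 4.2 Monotonicity Guarantee

**Theorem 4.4** (Informal version of Theorem C.5). *For every base learner, $\mathcal M$ is monotone.*

The proof brackets the benefit of a step between two functions of the same shape, $s^2/(s+\mathrm{const})$. A mistaken selection can only enlarge the constant by a bounded factor. Enlarging the batch reduces it by a factor of our choice.

### 4.3 Convergence Guarantee

**Theorem 4.5** (Informal version of Theorem C.6). *For some $m=\Theta(n)$,*
$$R_n(\mathcal M)\le R_m(\mathcal A)+O(\sqrt{d/n}).$$
*Moreover, if $\Gamma=F(\pi)-F^*$ is the excess risk of a random point, then*
$$\mathcal E_n(\mathcal M)\le2\,\mathcal E_m(\mathcal A)+2\Gamma e^{-\Omega(n\Gamma^2/d)}+O(1/\sqrt n).$$

For a fixed distribution, the dimension thus enters only through a delay on the scale of $d/\Gamma^2$ examples.

## 5 Lower Bound Results

### 5.1 The Price of Monotonicity in Finite Dimension

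**Theorem 5.1** (Informal version of Theorem D.3). *For linear prediction on $B^d$ with the absolute, hinge or Huber loss, every $N$-monotone learner satisfies*
$$\sup_P\mathcal E_n=\Omega\big(\min\{1,\sqrt{d/n}\}/\sqrt N\big)\qquad\text{for all }n\ge N\ge1.$$

The Huber loss shows that smoothness does not help. The proof uses only the inequality $R_n\le R_N$, so it also applies to learners that are monotone along a sparse sequence of sample sizes. Proposition D.5 shows that a term $\Gamma e^{-O(n\Gamma^2/d)}$, as in Theorem 4.5, is necessary for every $\Gamma\in(0,1]$.

### 5.2 Learnability without Monotone Learnability

**Corollary 5.2** (Informal version of Corollary D.4). *Absolute loss regression on the unit ball of $\ell_2$ is learnable at rate $1/\sqrt n$. The optimal worst-case excess risk of an $N$-monotone learner is $\Theta(1/\sqrt N)$ for all $n\ge N$.*

Up to a constant factor, the best such learner ignores every example after the $N$-th.

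## 6 Conclusion

Exact monotonicity is achievable for every bounded convex problem in finite dimension. For Lipschitz problems it costs a factor $\Theta(d)$ in sample complexity, and in infinite dimension it is incompatible with uniform learning.

Our lower bounds concern exact monotonicity of learners that output a point of the domain. They do not apply to improper predictors or to the relaxed notions of [VML20, Mha21]. We have not optimized the constants, which are large. When $d<n$ and the burn-in $N$ grows, our bounds differ by a factor of up to $\sqrt N$, and we leave that dependence open.

## Appendix

**Roadmap.** Appendix A collects elementary facts. Appendix B proves inequality (1) and treats deterministic learners. Appendix C proves the main result and analyzes the wrapper. Appendix D proves the lower bounds for randomized learners.

## A Preliminary

**Fact A.1.** *Let $\chi_1,\dots,\chi_m$ be independent signs with mean $\Delta$. Put $T=m^{-1/2}\sum_i\chi_i$, $t=\sqrt m\,\Delta$ and $W=T-t$.*

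- ***Part 1.** We have $\mathbb EW=0$, $\mathbb EW^2\le1$, and $\Pr[W\ge u]\le e^{-u^2/2}$ for $u\ge0$.*
- ***Part 2.** If $\Delta\ge0$, then $\mathbb ET^3\le t^3+3t$.*
- ***Part 3.** The likelihood ratio $L=\prod_i(1+\Delta\chi_i)$ against fair signs is a function of $T$. It is non-decreasing if $\Delta\ge0$ and non-increasing if $\Delta\le0$. Also $\mathbb E_0L^2=(1+\Delta^2)^m\le e^{t^2}$.*

*Proof.* The tail bound is Hoeffding's inequality. Part 2 follows from $\mathbb ET^3=t^3+3t\,\mathbb EW^2+\mathbb EW^3$ and $\mathbb EW^3=-2\Delta(1-\Delta^2)/\sqrt m$. The other claims are immediate. ∎

For $b>0$ and $s\ge0$, define
$$\varphi_b(s)=\frac{s^2}{s+b}=s-\frac{bs}{s+b}.$$

**Fact A.2.** *Let $a>0$ and $0<q\le1/2$.*

- ***Part 1.** The function $\varphi_b(s)$ is non-decreasing in $s$ and non-increasing in $b$. It satisfies $\varphi_b(s)\ge s-b$ and $a\,\varphi_b(s/a)=\varphi_{ab}(s)$.*
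- ***Part 2.** The function $s_\tau(u)$ is non-increasing in $\tau$. It satisfies $s_\tau(u)\ge q|u|$ and $a\,s_\tau(u/a)=s_{a\tau}(u)$.*
- ***Part 3.** For all real $u,u'$, we have $s_{2\tau}(u)\le s_\tau(u')+2|u-u'|$.*

*Proof.* Only Part 3 needs an argument. If $u<2\tau$, then $s_{2\tau}(u)=q|u|\le q|u'|+|u-u'|$. If $u\ge2\tau$ and $u'\ge\tau$, then $u\le u'+|u-u'|$. If $u\ge2\tau$ and $u'<\tau$, then $u\le2(u-u')$. ∎

**Fact A.3** (Spherical caps). *Let $v$ be uniform on the unit sphere of $\mathbb R^D$, where $D\ge2$. For $\|x\|_2\le1$ and $0<a<1$,*
$$\Pr[\langle v,x\rangle>a]\le\tfrac12(1-a^2)^{(D-1)/2}.$$

*Proof.* We may assume $\|x\|_2=1$. The angle $\phi$ between $v$ and $x$ has density proportional to $\sin^{D-2}\phi$. Put $b=\sqrt{1-a^2}$ and substitute $\sin\phi=b\sin\psi$. Since $\cos\psi\le\cos\phi$, we have $\mathrm d\phi\le b\,\mathrm d\psi$. Hence
$$\int_0^{\arcsin b}\sin^{D-2}\phi\,\mathrm d\phi\le b^{D-1}\int_0^{\pi/2}\sin^{D-2}\psi\,\mathrm d\psi.$$
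The last integral corresponds to a hemisphere. ∎

**Fact A.4** ([SB14, Chapter 14]). *For a 1-Lipschitz convex loss on the unit ball of a Hilbert space, run $m$ steps of projected SGD from the origin with learning rate $1/\sqrt m$. The average iterate has $\mathcal E_m\le1/\sqrt m$ under every distribution.*

## B Deterministic Learners

### B.1 Basic Derivation

**Lemma B.1.** *Let a learner be $N$-monotone, and let $F_{P_0}$ be constant. Then (1) holds for every distribution $Q$ and every $n\ge N$.*

*Proof.* For $0<\eta<1$, let $P=(1-\eta)P_0+\eta Q$. Then $F_P$ is a constant plus $\eta F_Q$, so $R_n\le R_N$ gives
$$\mathbb E_P[F_Q(X_n)]\le\mathbb E_P[F_Q(X_N)].$$
The total variation distance between $P^j$ and $P_0^j$ is at most $j\eta$, and $F_Q$ is bounded. Letting $\eta\to0$ proves the claim. ∎

In absolute loss regression, for a unit vector $u$, the example $z_u=(u,1)$ has loss $1-\langle u,x\rangle$ on $B^d$. For a unit vector $v$ and $\tau\in[-1,1]$, let $Q_{v,\tau}$ be uniform on the examples $(v,\tau)$ and $(v,-1)$. Then
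$$F_{Q_{v,\tau}}(x)=\tfrac12(1+\tau)+(\langle v,x\rangle-\tau)_+. \tag{2}$$

### B.2 Impossibility of Consistency

**Theorem B.2** (Formal version of Theorem 1.1). *Let $d\ge2$ and $N\ge0$. For every deterministic $N$-monotone learner for absolute loss regression, there is a distribution with $\inf_{n\ge N}\mathcal E_n>0$.*

*Proof.* Let $e_1,e_2$ be the first two coordinate vectors, and let $P_0$ be uniform on the four examples $z_{\pm e_1},z_{\pm e_2}$. Its risk is constant.

On samples of size $N$ from these examples, the learner has at most $4^N$ outputs. Choose a unit vector $v\in\mathrm{span}(e_1,e_2)$ that is none of them. Let $\tau<1$ be the largest inner product of $v$ with one of these outputs.

Lemma B.1 and (2) give $\mathbb E_{P_0}(\langle v,X_n\rangle-\tau)_+=0$ for $n\ge N$. Every sample from the four examples has positive probability under $P_0$. Hence $\langle v,X_n\rangle\le\tau$ on every such sample.

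Now let $P$ put mass $|v_i|/\|v\|_1$ on $z_{\mathrm{sign}(v_i)e_i}$ for each $i$ with $v_i\ne0$. Its risk is $1-\langle v,x\rangle/\|v\|_1$. Therefore $\mathcal E_n\ge(1-\tau)/\sqrt2$ for all $n\ge N$. ∎

## C Regrettable Monotone Wrapper

### C.1 Main Result

**Theorem C.1** (Formal version of Theorem 1.2). *There is an absolute constant $C$ such that the following hold for every $d\ge1$.*

- ***Part 1.** For every Lipschitz problem, run Algorithm 1 on the normalized loss, with the learner of Fact A.4 as its base. The result is monotone and has $\mathcal E_n\le C\min\{1,\sqrt{d/n}\}$ for all $P$ and all $n\ge1$.*
- ***Part 2.** For absolute loss regression, every 1-monotone learner has $\sup_P\mathcal E_n\ge\frac1{270}\min\{1,\sqrt{d/n}\}$ for all $n\ge1$.*

*Proof.* Part 1 follows from Theorem C.5, Part 1 of Theorem C.6, Fact A.4 and the trivial bound $\mathcal E_n\le2$. Part 2 is Theorem D.3 with $N=1$. ∎

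### C.2 Lower Bound and Upper Bound on the Gain

Fix a region $U$ and a batch size $m$. Let $\Delta=F(\pi)-F(\pi_U)$, $t=\sqrt m\,\Delta$, and $T=\mathrm{Verify}(\pi_U,m)=t+W$. Define the *gain*
$$G_m(U)=\Delta\cdot\mathbb E[\lambda(T)].$$

**Lemma C.2.** *We have $c\le\frac43e^{-\theta^2/2}\le q$ and $-p\le\lambda\le1$. The measure $\pi+\lambda(T)(\pi_U-\pi)$ is a probability distribution, and a draw from it has expected risk $F(\pi)-G_m(U)$.*

*Proof.* Fact A.1 gives $\Pr_0[|T|\le2]\ge3/4$ and $\Pr_0[T\ge\theta]\le e^{-\theta^2/2}=(p/3)^{32}$. This proves the bound on $c$. Consequently
$$-p\le-q-c\le\lambda\le q+(1-q)=1.$$
The measure has total mass one. Its density with respect to $\pi$ is $1-\lambda$ outside $U$ and $1-\lambda+\lambda/p$ inside $U$. Both are nonnegative for $\lambda\in[-p,1]$. The formula for the risk follows by linearity. ∎

**Lemma C.3.** *For every region and every $m\ge1$,*
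$$\varphi_8(s_{2\theta}(t))\le\sqrt m\,G_m(U)\le\varphi_{1/2}(s_{\theta/2}(t)).$$
*In particular, $G_m(U)\ge0$.*

*Proof.* We have $\sqrt m\,G_m(U)=t\,\mathbb E\lambda_1+t\,\mathbb E\lambda_2$. The case $t=0$ is trivial, so assume $t\neq0$.

**Step 1.** We show that
$$\varphi_2(q|t|)\le t\,\mathbb E\lambda_1\le\varphi_1(q|t|). \tag{3}$$
Since $\lambda_1$ is odd, we may assume $t>0$. Let $\omega=\mathbb E[\mathrm{sign}(T)\mid|T|]$. Part 3 of Fact A.1 gives $\omega\in[0,1]$. Every odd function $g$ satisfies $\mathbb Eg(T)=\mathbb E[\omega\,g(|T|)]$, and in particular $\mathbb E[\omega|T|]=t$. Thus
$$\mathbb E\sigma(qT)=\mathbb E[\omega\,\sigma(q|T|)]\le\mathbb E\sigma(q\omega|T|)\le\sigma(qt),$$
where the second step uses $\sigma(0)=0$ and the concavity of $\sigma$ on $[0,\infty)$, and the third is Jensen's inequality.

For the other direction, let $\mathbb E'$ denote expectation reweighted by the density $\omega|T|/t$. Part 2 of Fact A.1 gives $\mathbb E'T^2=\mathbb E[T^3]/t\le t^2+3$. Hence
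$$\mathbb E\sigma(qT)=qt\cdot\mathbb E'\Big[\frac1{1+q|T|}\Big]\ge\frac{qt}{1+q\sqrt{t^2+3}}\ge\frac{qt}{2+qt},$$
where the second step is Jensen's inequality and the third uses $q\sqrt3\le1$. Multiplying both bounds by $qt$ gives (3).

**Step 2.** We show that
$$t\,\mathbb E\lambda_2\ge0. \tag{4}$$
The function $\lambda_2$ is nonpositive below $\theta$ and nonnegative from $\theta$ on. Let $L_0$ be the value of $L$ at the largest possible value of $T$ below $\theta$. By the monotonicity of $L$, we have $t\,\lambda_2\,(L-L_0)\ge0$ pointwise. Since $\mathbb E_0\lambda_2=0$, we have $\mathbb E\lambda_2=\mathbb E_0[\lambda_2(L-L_0)]$, and (4) follows.

**Step 3.** We show that for $t<\theta/2$,
$$t\,\mathbb E\lambda_2\le\tfrac16q^2\min\{t^2,1\}. \tag{5}$$
There are three cases.

- Let $|t|\le1$. Since $|\lambda_2|\le1$ and $\mathbb E_0\lambda_2=0$, we have $\mathbb E_0\lambda_2^2\le2\,\mathbb E_0(\lambda_2)_+\le2e^{-\theta^2/2}$. Also $\mathbb E_0(L-1)^2\le e^{t^2}-1\le2t^2$. Applying Cauchy–Schwarz to $\mathbb E\lambda_2=\mathbb E_0[\lambda_2(L-1)]$ gives $t\,\mathbb E\lambda_2\le2e^{-\theta^2/4}t^2$.
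- Let $1<t<\theta/2$. Then $t\,\mathbb E\lambda_2\le t\Pr[W\ge\theta/2]\le\frac\theta2e^{-\theta^2/8}$.
- Let $t<-1$. Then $t\,\mathbb E\lambda_2\le c\,|t|\Pr[|T|\le2]\le c\,\mathbb E[2+|W|]\le3c\le4e^{-\theta^2/2}$.

Since $\theta\ge8$, each of $2e^{-\theta^2/4}$, $\frac\theta2e^{-\theta^2/8}$ and $4e^{-\theta^2/2}$ is at most $e^{-\theta^2/16}=(p/3)^4\le q^2/6$. This proves (5).

**Step 4: the upper bound.** Let $t<\theta/2$ and put $s=q|t|$. Then
$$t\,\mathbb E\lambda\le\varphi_1(s)+\tfrac16\min\{s^2,1\}\le\varphi_1(s)+\frac{s^2}{(2s+1)(s+1)}=\varphi_{1/2}(s),$$
where the first step uses (3) and (5), and the second uses $(2s+1)(s+1)\le6\max\{1,s^2\}$.

Now let $t\ge\theta/2\ge4$. Pointwise we have $\lambda(T)\le\sigma(|T|)$, and $\mathbb E|T|\le t+1\le2t$. Jensen's inequality gives $t\,\mathbb E\lambda\le t\,\sigma(2t)=\varphi_{1/2}(t)$.

**Step 5: the lower bound.** For $t<2\theta$, the bound follows from (3), (4) and $\varphi_2\ge\varphi_8$.

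Let $t\ge2\theta\ge16$. On the event $T\ge t/2$ we have $T\ge\theta$, so
$$1-\lambda(T)=\frac q{1+qT}+\frac{1-q}{1+T}\le\frac2T\le\frac4t.$$
The complementary event has probability at most $4/t^2$ by Chebyshev's inequality, and $1-\lambda\le2$ always. Therefore
$$t-t\,\mathbb E\lambda\le4+\frac8t\le\frac{8t}{t+8}=t-\varphi_8(t),$$
where the second step uses $t\ge16$. ∎

### C.3 Lower Bound on the Gain after Selection

**Lemma C.4.** *Let $U_I=\mathrm{Select}(U_1,U_2,m)$. For $i\in\{1,2\}$, let $t_i=\sqrt m\,(F(\pi)-F(\pi_{U_i}))$ and $u_i=s_{8\theta_i}(t_i)$. The following hold for both values of $i$.*

- ***Part 1.** $\mathbb E[\sqrt m\,G_m(U_I)]\ge u_i-19$.*
- ***Part 2.** $\mathbb E[\sqrt m\,G_m(U_I)]\ge\varphi_{400}(u_i)$.*

*Proof.* By symmetry we take $i=1$. For $j\in\{1,2\}$, write $g_j=\sqrt m\,G_m(U_j)$, $\ell_j=s_{2\theta_j}(t_j)$ and $W_j=T_j-t_j$. Lemma C.3 and Fact A.2 give
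$$g_j\ge\varphi_8(\ell_j)\ge(\ell_j-8)_+,\qquad \ell_j\ge u_j,\qquad u_j-2|W_j|\le S_j\le\ell_j+2|W_j|. \tag{6}$$

**Proof of Part 1.** If $I=1$, then $g_I\ge u_1-8$. If $I=2$, then $S_2\ge S_1-7$, and so
$$g_I\ge S_2-2|W_2|-8\ge S_1-2|W_2|-15\ge u_1-2|W_1|-2|W_2|-15,$$
where the first and last steps use (6). Taking expectations and using $\mathbb E|W_j|\le1$ proves Part 1.

**Proof of Part 2.** If $u_1\ge20$, then $u_1-\varphi_{400}(u_1)=400u_1/(u_1+400)\ge19$, and Part 1 suffices.

Suppose that $u_1<20$. Then $\varphi_{400}(u_1)\le u_1^2/400\le1$. If $\Pr[I=1]\ge1/4$, then (6) gives
$$\mathbb Eg_I\ge\tfrac14\varphi_8(u_1)\ge u_1^2/112\ge\varphi_{400}(u_1).$$

Otherwise $\Pr[I=1]<1/4$. Since $\Pr[I=1]\ge\frac12\Pr[S_2-S_1\le7]$ and $S_1\ge0$, we get $\Pr[S_2>7]>1/2$. Chebyshev's inequality gives $\Pr[|W_2|\le3/2]\ge5/9$. These two events intersect, so (6) forces $\ell_2>4$. Hence
$$\mathbb Eg_I\ge\tfrac34\varphi_8(4)=1\ge\varphi_{400}(u_1).\qquad∎$$

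### C.4 Monotonicity Guarantee

**Theorem C.5** (Formal version of Theorem 4.4). *For every bounded problem, base learner and distribution, $R_{n+1}(\mathcal M)\le R_n(\mathcal M)$ for all $n\ge0$.*

*Proof.* The batch in line 5 is independent of $U_k$. By Lemma C.2,
$$\mathbb EF(Y_k)=F(\pi)-\mathbb E\,G_{m_k}(U_k)\qquad(k\ge1). \tag{7}$$
Gains are nonnegative, so $\mathbb EF(Y_1)\le F(\pi)=\mathbb EF(Y_0)$.

Let $k\ge2$, and condition on $U_{k-1}$ and $V_k$. Let $q,\theta$ be the parameters of $U_{k-1}$, and put $t=\sqrt{m_k}\,(F(\pi)-F(\pi_{U_{k-1}}))$. We have
$$\begin{aligned}
\sqrt{m_k}\,G_{m_{k-1}}(U_{k-1})&\le800\,\varphi_{1/2}\big(s_{\theta/2}(t/800)\big)\\
&=\varphi_{400}(s_{400\theta}(t))\\
&\le\varphi_{400}(s_{8\theta}(t))\\
&\le\mathbb E\big[\sqrt{m_k}\,G_{m_k}(U_k)\mid U_{k-1},V_k\big],
\end{aligned}$$
where the first step is Lemma C.3 with $\sqrt{m_k}=800\sqrt{m_{k-1}}$, the second and third use Fact A.2, and the last is Part 2 of Lemma C.4.

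By (7), $\mathbb EF(Y_k)\le\mathbb EF(Y_{k-1})$. The stages end at deterministic sample sizes, and the output does not change between them. ∎

### C.5 Convergence Guarantee

**Theorem C.6** (Formal version of Theorem 4.5). *Consider a bounded problem and $n\ge5$. Let $m$ be the batch size of the last completed stage, so that $n/(4\cdot10^6)\le m\le n$. Let $\Gamma=F(\pi)-F^*$.*

- ***Part 1.** $R_n(\mathcal M)\le R_m(\mathcal A)+1100\sqrt{d/m}$.*
- ***Part 2.** $\mathcal E_n(\mathcal M)\le2\,\mathcal E_m(\mathcal A)+2\Gamma\exp\big(-m\Gamma^2/(1600^2d)\big)+319/\sqrt m$.*

*Proof.* Let $m=m_k$. The range of $m$ follows from $n<5(m_1+\dots+m_{k+1})\le4\cdot10^6m_k$.

Condition on $x=x_k$, and put
$$\gamma=\sqrt m\,(F(\pi)-F(x)),\qquad\bar\rho=\exp\big(-\gamma^2/(800^2d)\big).$$
Let $t$ and $\theta$ refer to the proposal $V_k$, and let $u=s_{8\theta}(t)\ge0$. We claim that
$$\mathbb E[u\mid x]\ge\gamma-2\bar\rho\,(\gamma)_+-300. \tag{8}$$
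This is trivial for $\gamma<300$, so assume $\gamma\ge300$.

Let $H$ be the event $|\widehat T-\gamma|\le\gamma/2$. Its complement has probability at most $4/\gamma^2$. On $H$ we have $\rho\le\bar\rho$, and
$$8\theta=64\sqrt{\ln3+\widehat T^2/400^2}\le68+0.24\gamma\le\gamma/2,$$
where the first step uses $\pi(V_k)=\rho^d$, the second uses $|\widehat T|\le3\gamma/2$, and the third uses $\gamma\ge300$.

A uniform point of $V_k$ has the form $(1-\rho)x+\rho\xi$ with $\xi\sim\pi$. Convexity gives $F(\pi_{V_k})\le(1-\rho)F(x)+\rho F(\pi)$, that is, $t\ge(1-\rho)\gamma$.

If $H$ holds and $\rho\le1/2$, then $t\ge8\theta$, so $u=t\ge(1-2\rho)\gamma$. If $\rho>1/2$, the inequality $u\ge(1-2\rho)\gamma$ is trivial. Thus $u\ge\gamma\mathbf 1_H-2\bar\rho\gamma$ always, and taking expectations proves (8).

The argument for (7) also applies conditionally on $x$. Combining it with Part 1 of Lemma C.4 and (8), we obtain
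$$\mathbb E[F(Y_k)\mid x]\le F(x)+\frac{2(\gamma)_+\,e^{-\gamma^2/(800^2d)}+319}{\sqrt m}. \tag{9}$$

**Proof of Part 1.** The first term in the numerator is at most $1600\sqrt{d/(2e)}\le700\sqrt d$. Averaging over $x$ proves Part 1.

**Proof of Part 2.** If $F(x)-F^*\le\Gamma/2$, then $\gamma/\sqrt m\in[\Gamma/2,\Gamma]$, and (9) gives
$$\mathbb E[F(Y_k)\mid x]-F^*\le F(x)-F^*+2\Gamma e^{-m\Gamma^2/(1600^2d)}+319/\sqrt m.$$
Otherwise, since gains are nonnegative, $\mathbb E[F(Y_k)\mid x]-F^*\le\Gamma\le2(F(x)-F^*)$. Averaging over $x$ proves Part 2. ∎

## D Lower Bounds

### D.1 Setup

**Definition D.1.** A loss on $B^d$ is *partly linear* if there are constants $b,b'\in\mathbb R$, $\kappa>0$ and $j\in\{1,2\}$ with the following properties.

- **Part 1.** For every unit vector $u$, some example $z_u$ has $f(x,z_u)=b-\langle u,x\rangle$ on $B^d$.
- **Part 2.** For every unit vector $v$, some distribution $Q_v$ has $F_{Q_v}(x)=b'+\kappa(\langle v,x\rangle-\frac12)_+^j$ on $B^d$.

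The following three losses are partly linear. Examples are pairs $(a,y)$, and $r=\langle v,x\rangle$. The Huber function is $h(w)=w^2/2$ for $|w|\le1$ and $h(w)=|w|-1/2$ otherwise.

| Loss | Examples | $z_u$ | $Q_v$ | $F_{Q_v}$ |
|---|---|---|---|---|
| $\lvert\langle a,x\rangle-y\rvert$ | $\lVert a\rVert_2\le1$, $\lvert y\rvert\le1$ | $(u,1)$ | $\frac12\delta_{(v,1/2)}+\frac12\delta_{(v,-1)}$ | $\frac34+(r-\frac12)_+$ |
| $(1-y\langle a,x\rangle)_+$ | $\lVert a\rVert_2\le2$, $y=\pm1$ | $(u,1)$ | $\frac13\delta_{(2v,1)}+\frac23\delta_{(v,-1)}$ | $1+\frac23(r-\frac12)_+$ |
| $h(\langle a,x\rangle-y)$ | $\lVert a\rVert_2\le1$, $\lvert y\rvert\le2$ | $(u,2)$ | $\frac12\delta_{(v,3/2)}+\frac12\delta_{(v,-2)}$ | $\frac54+\frac14(r-\frac12)_+^2$ |

Given orthonormal vectors $u_1,\dots,u_k$, put $v=k^{-1/2}\sum_iu_i$. For $\beta\in[0,1]$, let $P_\beta$ be the law of $z_{\chi u_i}$, where $i$ is uniform and $\chi$ is an independent sign with mean $\beta$. Its risk is $b-\beta\langle v,x\rangle/\sqrt k$. In particular $F_{P_0}$ is constant, and under $P_\beta$,
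$$\mathcal E_n=\frac\beta{\sqrt k}\,\mathbb E_{P_\beta}[1-\langle v,X_n\rangle]. \tag{10}$$

**Lemma D.2.** *For every learner and every Borel set $H\subseteq B^d$,*
$$\Pr\nolimits_{P_\beta}[X_n\in H]\le e^{n\beta^2/2}\sqrt{\Pr\nolimits_{P_0}[X_n\in H]}.$$

*Proof.* The likelihood ratio of the sample has second moment $(1+\beta^2)^n$ under $P_0$. Apply Cauchy–Schwarz. ∎

### D.2 Results

**Theorem D.3** (Formal version of Theorem 5.1). *Let the loss be partly linear, and let $d\ge1$ and $n\ge N\ge1$. For every $N$-monotone learner, there is a finitely supported distribution under which*
$$\mathcal E_n\ge\frac{\min\{1,\sqrt{d/n}\}}{270\sqrt N}.$$

*Proof.* First suppose that $d<200N$. Take $k=1$. The distribution $P_0$ is the same for $v$ and $-v$, so we can orient $v$ to satisfy $\Pr_{P_0}[\langle v,X_n\rangle>0]\le1/2$. For $\beta=1/(2\sqrt n)$, Lemma D.2 gives $\Pr_{P_\beta}[\langle v,X_n\rangle>0]\le e^{1/8}/\sqrt2<0.81$. By (10),
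$$\mathcal E_n\ge\frac{0.095}{\sqrt n}\ge\frac{\sqrt{200/n}}{270},$$
which implies the claim.

From now on, let $d\ge200N$ and $k=16N$.

**Step 1: at time $N$ the direction $v$ is hidden.** Draw the orthonormal vectors $u_1,\dots,u_k$ uniformly at random, and run the learner on $N$ examples from $P_0$. Let $J$ be the set of indices that occur in the sample. Condition on the sampled indices and signs, on $(u_i)_{i\in J}$, and on the learner's randomness. This fixes $X_N$.

Write $v=v_J+v'$, where $v_J=k^{-1/2}\sum_{i\in J}u_i$ has norm at most $1/4$. The vector $v'$ has norm at most one. Its conditional law is rotation invariant in the orthogonal complement of $(u_i)_{i\in J}$, whose dimension is $D\ge d-N\ge15d/16$. Hence, conditionally,
$$\Pr[\langle v,X_N\rangle>\tfrac12]\le\Pr[\langle v',X_N\rangle>\tfrac14]\le\tfrac12\big(\tfrac{15}{16}\big)^{(D-1)/2}\le e^{-D/32}\le e^{-d/35},$$
where the second step applies Fact A.3 to the projection of $X_N$ onto that complement. By averaging, we can fix $u_1,\dots,u_k$ such that
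$$\Pr\nolimits_{P_0}[\langle v,X_N\rangle>\tfrac12]\le e^{-d/35}.$$

**Step 2: on pure noise the learner never moves far towards $v$.** We have
$$\begin{aligned}
4^{-j}\Pr\nolimits_{P_0}[\langle v,X_n\rangle\ge\tfrac34]&\le\mathbb E_{P_0}\big[(\langle v,X_n\rangle-\tfrac12)_+^j\big]\\
&\le\mathbb E_{P_0}\big[(\langle v,X_N\rangle-\tfrac12)_+^j\big]\\
&\le2^{-j}e^{-d/35},
\end{aligned}$$
where the first step is Markov's inequality, the second is Lemma B.1 with $Q=Q_v$, and the third uses Step 1. Since $j\le2$, the probability on the left is at most $4e^{-d/35}$.

**Step 3: a weak signal does not change this.** Let $\beta=\min\{1,\sqrt{d/(70n)}\}$. Lemma D.2 and $d\ge200$ give
$$\Pr\nolimits_{P_\beta}[\langle v,X_n\rangle\ge\tfrac34]\le2e^{d/140-d/70}\le\tfrac12.$$
By (10), $\mathcal E_n\ge\beta/(8\sqrt k)=\beta/(32\sqrt N)$. The theorem follows because $32\sqrt{70}<270$. ∎

**Corollary D.4** (Formal version of Corollary 5.2). *Consider absolute loss regression on the unit ball of $\ell_2$, and let $N\ge1$.*

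- ***Part 1.** Some learner has $\sup_P\mathcal E_n\le1/\sqrt n$ for all $n\ge1$.*
- ***Part 2.** Some $N$-monotone learner has $\sup_P\mathcal E_n\le1/\sqrt N$ for all $n\ge N$.*
- ***Part 3.** Every $N$-monotone learner has $\sup_P\mathcal E_n\ge1/(270\sqrt N)$ for all $n\ge N$.*

*Proof.* Part 1 is Fact A.4. For Part 2, run that learner on the first $N$ examples only.

For Part 3, fix $n$ and restrict the features to the first $d=n$ coordinates. Projecting the output onto these coordinates changes neither its risk nor $F^*$. This gives an $N$-monotone learner on $B^d$, to which Theorem D.3 applies. ∎

**Proposition D.5** (The delay is necessary). *Consider absolute loss regression with $d\ge2$, and a monotone learner. For every $n\ge0$ and $\Gamma\in(0,1]$, there is a distribution with $F(\pi)-F^*=\Gamma$ and*
$$\mathcal E_n\ge\frac\Gamma{512}\exp\Big(-\frac{2n\Gamma^2}{d-1}\Big).$$

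*Proof.* Let $\rho=\frac1{256}\exp(-2n\Gamma^2/(d-1))$. The law of $X_0$ does not depend on the distribution. By Fact A.3 and averaging, some unit vector $v$ satisfies
$$\Pr[\langle v,X_0\rangle>1-2\rho]\le\tfrac12(4\rho)^{(d-1)/2}\le\tfrac1{16}e^{-n\Gamma^2}.$$
Take $k=1$ and $u_1=v$. Lemma B.1 with $N=0$ and $Q=Q_{v,1-2\rho}$, together with (2), gives
$$\rho\Pr\nolimits_{P_0}[\langle v,X_n\rangle\ge1-\rho]\le2\rho\cdot\tfrac1{16}e^{-n\Gamma^2}.$$
By Lemma D.2, the same event has probability at most $1/\sqrt8<1/2$ under $P_\Gamma$. Equation (10) gives $\mathcal E_n\ge\Gamma\rho/2$. Finally, $\pi$ has mean zero, so $F(\pi)-F^*=\Gamma$. ∎
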